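# Order-preserving recursive regression estimation and the edge problem on convex supports

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bernstein estimators and other local averages preserve order: raising a response never lowers the fit. We determine what this property costs at the edges of the support, for all estimators that have it, linear or not. The design density is bounded above and below on a convex body $K\subset\mathbb R^d$, the regression function has Hölder smoothness $s\in(1,2]$, and the noise is Gaussian. We find the minimax risk of order-preserving estimators up to constants, at every point and in $L_p$ for $1\le p<\infty$. Whatever the shape of $K$, they reach the classical rate $n^{-s/(2s+d)}$ in $L_p$ if and only if $p\le(2s+d)/(s-1)$. Above this exponent we obtain the exact rates for smooth bodies and for polytopes, and show that every convex body lies between the two. One recursive estimator with nonnegative weights attains all these rates. It has no bandwidth and needs only $s$ and a bound on the diameter of $K$.

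**Keywords:** Recursive regression estimation, order preservation, boundary effects, minimax rates, convex bodies

**MSC 2010:** 62G08, 62C20, 62L20, 52A20

## 1 Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent, identically distributed pairs, with $X$ in a compact set $K\subset\mathbb R^d$, and let $r(x)=\mathbb E(Y\mid X=x)$. When $r$ has smoothness $s$, the benchmark in $L_p$, $p<\infty$, is Stone's rate $n^{-s/(2s+d)}$ [17]. For $s\le2$, local linear fitting keeps this rate up to the boundary [2, 14], but it uses negative weights. Nonnegative weights are often preferred. With them, the fit stays within the range of the responses, larger responses give a larger fit, and smoothing indicators produces a distribution function.

Bernstein polynomials keep these properties while reducing the edge bias [18]. Slaoui and Helali [16] made the Bernstein regression estimator recursive by two-time-scale stochastic approximation. For a twice differentiable $r$ on $[0,1]$, they report a mean squared error of order $n^{-4/5}$ inside the interval and $n^{-2/3}$ at its ends. Part of the edge problem therefore survives. How much of it could be removed by better weights, or by a nonlinear rule that still preserves order?

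Earlier work treats particular families of estimators. Hall and Müller [8] pointed out the conflict between order preservation and low boundary bias for linear smoothers. Hall, Wolff and Yao [9] reweight a kernel estimator to balance its first moment while keeping nonnegative weights. For Mondrian forests, the bound of Mourtada, Gaïffas and Scornet [12] is optimal for $s>3/2$ only away from the boundary.

The closest results concern density estimation. Bertin and Klutchnikoff [5] and Bertin, Genest, Klutchnikoff and Ouimet [4] show that beta and Dirichlet kernels are minimax in $L_p$ for $p<3$ and $s\le2$, and are not minimax for $p\ge4$. These results leave open whether such a threshold is due to the kernel or to positivity, and how it depends on the support. To our knowledge, the threshold for the whole class of order-preserving regression estimators has not been determined, even on an interval.

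We answer these questions for $1<s\le2$ and design densities bounded above and below on a convex body. The best attainable error at a point is given by the volume of a symmetric neighbourhood of that point (Theorem 1). This error depends strongly on the shape of the boundary. Nevertheless, the losses for which order preservation is free are the same for every convex body (Theorem 2): Stone's rate is attainable in $L_p$ exactly when
$$p\le p_*:=\frac{2s+d}{s-1}.$$
For $s=2$ this reads $p\le d+4$. The conclusion can fail on a nonconvex Lipschitz domain (Proposition 2).

The upper bounds come from the following algorithm. As in [16], an auxiliary recursion driven by the design supplies the weights, and a second recursion averages the responses. Here the auxiliary recursion learns the height and the tilt of the kernel. Suppose that $K$ has diameter at most one, fix $x\in K$, and put $U_n=X_n-x$.

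(i) Start from $a_0=S_0=r_0(x)=0$ and $v_0=0\in\mathbb R^d$.

(ii) For $n\ge1$, compute
$$
\begin{cases}
\tilde a_n=\Big[\big(1-\tfrac1n\big)^2a_{n-1}^2+\tfrac{2n-1}{n^2}\Big]^{1/2},\qquad \tilde v_n=\big(1-\tfrac1n\big)v_{n-1},\\[3pt]
w_n=\big(\tilde a_n+\langle\tilde v_n,U_n\rangle-|U_n|^s\big)_+,\\[3pt]
a_n=\tilde a_n-\tfrac12w_n,\qquad v_n=\tilde v_n-\tfrac12w_nU_n,\qquad S_n=S_{n-1}+nw_n,\\[3pt]
r_n(x)=(1-\beta_n)r_{n-1}(x)+\beta_nY_n,\qquad \beta_n=nw_n/S_n,
\end{cases}\tag{1.1}
$$
with $\beta_n=1$ if $S_n=0$. Besides the counter $n$, the algorithm stores $d+3$ numbers for each point $x$.

Several ideas are borrowed. Weights obtained by thresholding a polynomial go back to Sacks and Ylvisaker [15], and we use a one-sided form of the modulus of continuity of Donoho [6]. The analysis of (1.1) is a potential argument of perceptron type [13]. Our symmetric neighbourhoods are localized Macbeath regions [11], whose comparison with caps is classical [3]. Pairing a cap with a dual set of reciprocal volume is familiar from the Monge–Ampère equation [7] and from polytope approximation [1]. The version needed here, Lemma 5, handles caps of all depths at once.

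Section 2 gives the assumptions and Section 3 the main results. Section 4 treats examples, Section 5 concludes, and Section 6 contains the proofs.

## 2 Assumptions and notations

**Definition 1.** An estimator $T_n(x)=T_n(x;X_1,\dots,X_n,Y_1,\dots,Y_n)$ is *order-preserving* if it is jointly measurable and nondecreasing in each $Y_i$.

This includes the estimators of [16] with stepsizes at most one, every average whose weights are nonnegative and depend only on the design, and nonlinear rules such as local medians.

Fix $1<s\le2$, $1\le p<\infty$ and $L,\sigma>0$. Let $\mathcal H$ be the set of continuously differentiable functions $r$ such that, for all $x,y\in K$,
$$|\nabla r(x)|\le L,\qquad |r(y)-r(x)-\langle\nabla r(x),y-x\rangle|\le L|y-x|^s.$$
With $\varepsilon=Y-r(X)$, the assumptions are as follows.

**(A1)** $K$ is a compact convex set with nonempty interior, contained in the closed ball $B(0,\frac12)$. The law $\mu$ of $X$ has a density $f$ on $K$ with $0<f_0\le f\le f_1<\infty$.

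**(A2)** $r\in\mathcal H$.

**(A3)** $\mathbb E(|\varepsilon|^{p\vee2}\mid X)\le\sigma^{p\vee2}$.

**(A4)** $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$.

**Discussion of the assumptions:**

(i) The inclusion in $B(0,\frac12)$ is a normalization. No smoothness is required of $f$ or of $\partial K$.

(ii) The upper bounds use only (A3). The lower bounds use (A4), which implies (A3) with a larger $\sigma$.

Under (A4), define
$$\mathcal R_{n,p}=\inf_{T_n}\sup_{r\in\mathcal H}\Big(\int_K\mathbb E_r|T_n(x)-r(x)|^p\,dx\Big)^{1/p},$$
where the infimum is over order-preserving estimators. These may depend on $K,f,s,L,\sigma$ and $p$.

We write $|E|$ for the volume of a set $E$, and $s'=s/(s-1)$. The positive constants $c,C$, and those implicit in $\asymp$, may depend on $d,s,p,L,\sigma,K,f_0,f_1$. They do not depend on $n$ or $x$ unless this is stated.

For $x\in K$ and $0<t\le1$, put
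$$M_x(t)=\big\{u\in\mathbb R^d:\ |u|\le t^{1/s},\ \operatorname{dist}(x+u,K)\le t,\ \operatorname{dist}(x-u,K)\le t\big\}.$$
This set is symmetric and increases with $t$. Let $V_x(t)=|M_x(t)|$ and define the *edge profile*
$$\eta_n(x)=\sup\{t\in(0,1]:\ nt^2V_x(t)\le1\}.$$
Since $B(0,t)\subset M_x(t)\subset B(0,t^{1/s})$,
$$c\,n^{-s/(2s+d)}\le\eta_n(x)\le C\,n^{-1/(d+2)}.\tag{2.1}$$

## 3 Main results

We first bound the conditional bias and variance of (1.1) by an observable quantity, $\kappa_n=\min\{1,n/S_n\}$.

**Proposition 1** (Bias and variance of $r_n$). *Assume (A1)–(A2). Then $r_n(x)=\sum_{i\le n}W_iY_i$, where the $W_i$ are nonnegative, sum to one and do not depend on the responses. Moreover,*
$$\Big|\sum_{i\le n}W_ir(X_i)-r(x)\Big|\le4L\kappa_n,\qquad\sum_{i\le n}W_i^2\le2\kappa_n^2,\qquad\mathbb E\kappa_n^p\le C\eta_n(x)^p.$$

The next theorem shows that no order-preserving estimator improves on this by more than a constant factor.

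**Theorem 1** (Minimax risk at every point). *Assume (A1) and let $n\ge1$.*

(i) *Under (A2)–(A3), $\mathbb E|r_n(x)-r(x)|^p\le C\eta_n(x)^p$ for all $x\in K$.*

(ii) *Under (A4), there is a probability measure $\pi_n$ on $\mathcal H$ such that, for every order-preserving $T_n$ and every $x\in K$,*
$$\int\mathbb E_r|T_n(x)-r(x)|^p\,d\pi_n(r)\ge c\,\eta_n(x)^p.$$

*In particular, under (A4) the order-preserving minimax error at $x$ has order $\eta_n(x)$, and $\mathcal R_{n,p}\asymp\|\eta_n\|_{L_p(K)}$.*

Our main result determines when the edges affect the global rate.

**Theorem 2** (The critical exponent). *Assume (A1) and (A4), and let $p_*=(2s+d)/(s-1)$.*

(i) *If $1\le p\le p_*$, then $\mathcal R_{n,p}\asymp n^{-s/(2s+d)}$.*

(ii) *If $p_*<p<\infty$, then*
$$c\,n^{-\frac{s(p+1)}{p(3s+d-1)}}\le\mathcal R_{n,p}\le C\,n^{-\frac{p+d}{p(d+2)}}.\tag{3.1}$$
*In particular, $n^{s/(2s+d)}\mathcal R_{n,p}$ tends to infinity at a polynomial rate.*

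(iii) *Let $p_*<p<\infty$. The left side of (3.1) gives the exact order if $K$ is a union of balls of one fixed radius, as it is when $\partial K$ is of class $C^2$. The right side gives the exact order if $K$ is a polytope.*

*The estimator (1.1) attains all these upper bounds, and does so under (A1)–(A3) alone.*

Polytopes suggest why the threshold does not depend on the shape. Near a face of codimension $k$, the error $t$ solves $nt^{2+k+(d-k)/s}\asymp1$ and persists on a set of volume $t^k$. At $p=p_*$, the contribution $t^{p+k}$ has order $n^{-s'}$ for every $k=0,\dots,d$. A general convex body can have corners of every size and sharpness. The main work is to show that their contributions add up with no logarithmic loss, even at $p=p_*$.

## 4 Examples

### 4.1 The unit interval

Let $K$ be a translate of $[0,1]$, and let $z$ be the distance from $x$ to the nearer end. Then $V_x(t)=2\min\{t^{1/s},z+t\}$, and Theorem 1 gives the following.

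**Corollary 1.** *Under (A1) and (A4), the order-preserving minimax mean squared error at $x$ has order*
$$n^{-2s/(2s+1)}+\min\{n^{-2/3},(nz)^{-1}\}.$$

For $s=2$, the rates $n^{-4/5}$ and $n^{-2/3}$ of [16] are thus the best possible for order-preserving estimators. The transition between them is sharper than for Bernstein weights. The variance in [16] carries the factor $(x(1-x))^{-1/2}$, whose $p/2$-th power is integrable only for $p<4$. The optimal profile differs in order from the interior rate only within distance $n^{-1/5}$ of the ends, and its threshold is $p_*=5$.

### 4.2 The cube

If $K$ is a cube and $z_j$ is the distance from $x$ to the nearer face in direction $j$, then $V_x(t)\asymp\prod_j\min\{t^{1/s},z_j+t\}$. At a fixed point in the relative interior of a face of codimension $k$, the error therefore has order $n^{-1/(2+k+(d-k)/s)}$, with constants depending on the point. At a vertex this is $n^{-1/(d+2)}$, the usual rate for Lipschitz functions, whatever $s\in(1,2]$ may be.

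### 4.3 A nonconvex support

Let $Z=\{0\}\cup\{1/i:i\ge4\}$ and consider the Lipschitz domain
$$K_0=\big\{y\in\mathbb R^2:\ 0\le y_1\le\tfrac14,\ -\tfrac14\le y_2\le-\operatorname{dist}(y_1,Z)\big\}.$$

**Proposition 2.** *Let $d=s=2$, let $X$ be uniform on $K=K_0$, and assume (A4). Then $\mathcal R_{n,6}^6\ge c\,n^{-2+1/16}$ for all large $n$.*

Here $p_*=6$, and every convex body gives $\mathcal R_{n,6}^6\asymp n^{-2}$. Convexity therefore cannot be replaced by Lipschitz regularity of the boundary.

## 5 Concluding remarks

For smoothness $1<s\le2$ and a design density bounded above and below on a convex body, order preservation always has a price at the boundary. That price affects the $L_p$ rate exactly when $p>(2s+d)/(s-1)$. The recursion (1.1) attains the best order-preserving rate at every point and every sample size, without knowing the shape of the support or the design density.

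All statements are up to constants, and we have not studied finite-sample performance numerically. The algorithm requires $s$. The uniform norm, the exact constants and the worst critical exponent over Lipschitz domains are not determined here.

## 6 Auxiliary results and mathematical developments

Assumption (A1) is in force, except in Lemma 6 and Section 6.10. Fix a ball $B(z_*,\rho)\subset K$, so that $\rho\le\frac12$.

For $b\in\mathbb R^d$, let $Q_b(y)=\langle b,y\rangle-|y|^2$, and let $y_b$ be its maximizer on $K$. Define the convex function $\Delta_b$ and the *cap* of depth $H>0$ by
$$\Delta_b(y)=Q_b(y_b)-Q_b(y),\qquad\mathcal C(b,H)=\{y\in K:\Delta_b(y)\le H\}.$$
We use John's theorem [10]: for every convex body $D$ there are a point $z_0$ and an ellipsoid $F$ centred at the origin such that
$$z_0+F\subset D\subset z_0+dF.$$
We call $F$ the ellipsoid of $D$ and denote its semi-axes by $\ell_1,\dots,\ell_d$. Put
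$$\alpha=\tfrac12(2d)^{-d},\qquad A=2/\alpha.$$

The first two lemmas concern the recursion.

**Lemma 1.** *For every $n\ge1$ and all $X_1,\dots,X_n\in K$,*
$$n^2(a_n^2+|v_n|^2)+\sum_{i\le n}i^2\big(\tfrac12w_i^2+w_i|U_i|^s\big)\le n^2,\tag{6.1}$$
$$S_n+2n\ge\sum_{i\le n}1/\tilde a_i.\tag{6.2}$$

**Lemma 2.** *If $a>0$, $|v|\le1$ and $n\int(a+\langle v,y-x\rangle-|y-x|^s)_+^2\,d\mu(y)\le1$, then $a\le C\eta_n(x)$.*

The next three are geometric.

**Lemma 3.** *Let $H>0$.*

(i) *For $0<\lambda\le1$, $y_b+\lambda(\mathcal C(b,H)-y_b)\subset\mathcal C(b,\lambda H)$. Hence $|\mathcal C(b,H)|\le\lambda^{-d}|\mathcal C(b,\lambda H)|$.*

(ii) *$\mathcal C(b,H)\subset B(y_b,\sqrt H)$.*

(iii) *If $|b|\le2$ and $H\le A$, the ellipsoid of $\mathcal C(b,H)$ satisfies $cH\le\ell_j\le\sqrt H$ for all $j$.*

**Lemma 4.** *For all $x\in K$ and $0<t\le1$, there are $|b|\le2$ and $H\in[t,At]$ such that $x\in\mathcal C(b,H)$ and the ellipsoid of this cap satisfies*
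$$\prod_{j=1}^d\min\{\ell_j,t^{1/s}\}\le CV_x(t).$$

**Lemma 5.** *Let $\gamma,\Lambda>0$ and let $\tau:K\to(0,1]$ be measurable. Suppose that for each $x\in K$ there are $|b|\le2$ and $H\in[\tau(x),A\tau(x)]$ with*
$$x\in\mathcal C(b,H),\qquad H^\gamma|\mathcal C(b,H)|^2\le\Lambda.$$
*Then $\int_K\tau^{\gamma+d}\,dx\le C_\gamma\Lambda$, where $C_\gamma$ depends only on $\gamma$, $d$ and $\rho$.*

The last lemma gives the lower bounds. For $\theta=(\theta_0,\theta_1,\theta_2)\in\mathbb R\times\mathbb R^d\times\mathbb R$, put
$$P_\theta(y)=\theta_0+\langle\theta_1,y\rangle+\theta_2|y|^2.$$
Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals one on $[0,1]^d$ and vanishes outside $[-1,2]^d$. Let $\varphi_{jk}(y)=2^{-js}\varphi(2^jy-k)$ for integers $j\ge0$ and $k\in\mathbb Z^d$.

**Lemma 6.** *Let $\mu$ be any law on a compact set $K\subset B(0,\frac12)$, and assume (A4). Let $E\subset K$, $J\in\mathbb N$ and $C_0>0$. Suppose that each $x\in E$ is assigned a number $t(x)=2^{-js}$ with $0\le j\le J$, and a function*
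$$g_x=P_{\theta(x)}+\mathbb 1_{\{s<2\}}\varphi_{jk},$$
*where $x\in2^{-j}(k+[0,1]^d)$, such that*
$$|\theta(x)|\le C_0,\qquad g_x(x)\ge t(x)/2,\qquad n\int(g_x)_+^2\,d\mu\le C_0.$$
*Then there is a probability measure $\pi$ on $\mathcal H$ such that, for every order-preserving $T_n$ and every $x\in E$,*
$$\int\mathbb E_r|T_n(x)-r(x)|^p\,d\pi(r)\ge c\,t(x)^p.$$
*The constant $c$ depends only on $C_0,d,s,p,L,\sigma$.*

### 6.1 Proof of Lemma 1

Put $\mathcal E_i=i^2(a_i^2+|v_i|^2)$. By (1.1),
$$i^2(\tilde a_i^2+|\tilde v_i|^2)=\mathcal E_{i-1}+2i-1.$$
Whether or not $w_i$ vanishes, $w_i(\tilde a_i+\langle\tilde v_i,U_i\rangle)=w_i^2+w_i|U_i|^s$. Since $|U_i|\le1$,
$$
\begin{aligned}
a_i^2+|v_i|^2&=\tilde a_i^2+|\tilde v_i|^2-w_i^2-w_i|U_i|^s+\tfrac14w_i^2(1+|U_i|^2)\\
&\le\tilde a_i^2+|\tilde v_i|^2-\tfrac12w_i^2-w_i|U_i|^s.
\end{aligned}
$$
Multiplying by $i^2$ and summing gives (6.1).

Next, $(i\tilde a_i)^2-((i-1)a_{i-1})^2=2i-1$, so
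$$i\tilde a_i-(i-1)a_{i-1}\ge\frac{2i-1}{i\tilde a_i+(i-1)|a_{i-1}|}\ge\frac1{2\tilde a_i}.$$
As $\frac12iw_i=i\tilde a_i-ia_i$,
$$\tfrac12S_n=\sum_{i\le n}\big(i\tilde a_i-(i-1)a_{i-1}\big)-na_n.$$
Since $a_n\le1$ by (6.1), this proves (6.2). ∎

### 6.2 Proof of Lemma 2

On $K$ we have $\langle v,y-x\rangle-|y-x|^s\ge-2$, so $a\le3$. Put $t=\rho a/8\le a/16$ and $\lambda=t/(t+\rho)\le a/8\le3/8$.

The map $y\mapsto(1-\lambda)y+\lambda z_*$ sends $K+B(0,t)$ into $K$. Indeed, for $y\in K$ and $|e|\le t$, the image of $y+e$ is $(1-\lambda)y+\lambda(z_*+\rho e/t)$. Thus for every $u\in M_x(t)$,
$$y=x+\lambda(z_*-x)+(1-\lambda)u\in K.$$
If also $\langle v,u\rangle\ge0$, then
$$\langle v,y-x\rangle\ge-a/8,\qquad|y-x|^s\le2\big((a/8)^s+t\big)\le3a/8.$$
By the symmetry of $M_x(t)$, the integrand is therefore at least $a^2/4$ on a subset of $K$ of volume at least $\frac12(5/8)^dV_x(t)$.

It follows that $nt^2V_x(t)\le C_1$ for a constant $C_1\ge1$. Since $V_x$ is nondecreasing, $t/\sqrt{C_1}\le\eta_n(x)$. ∎

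### 6.3 Proof of Lemma 3

Part (i) follows from the convexity of $K$ and $\Delta_b$, and from $\Delta_b(y_b)=0$. For $y\in K$, the optimality of $y_b$ gives
$$\Delta_b(y)=-\langle\nabla Q_b(y_b),y-y_b\rangle+|y-y_b|^2\ge|y-y_b|^2.$$
This proves (ii) and the upper bound in (iii).

If $|b|\le2$, then $|\nabla Q_b|\le3$ on $K$, so $K=\mathcal C(b,3)$. By (i), $\mathcal C(b,H)$ contains a ball of radius $\rho\min\{1,H/3\}$. Each $d\ell_j$ is at least this radius, which completes (iii). ∎

### 6.4 Proof of Lemma 4

Choose $b$ to minimize, over $|b|\le2$, the continuously differentiable function
$$G(b)=\int_K\big(t+Q_b(y)-Q_b(x)\big)_+^2\,dy.$$
Put $H=t+\Delta_b(x)\ge t$, $D=\mathcal C(b,H)$ and $q=H-\Delta_b$. Then $x\in D$, $q(x)=t$, and $q$ is concave with $0\le q\le H$ on $D$. Let $\nu$ be the probability measure on $D$ with density proportional to $q$, and let $z$ be its mean.

We have $\nabla G(b)=2\big(\int_Dq\big)(z-x)$. By optimality, either $z=x$, or $|b|=2$ and $x-z$ is a positive multiple of $b$. In both cases, since $|x+z|\le1$,
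$$t-q(z)=\langle b-x-z,x-z\rangle\ge|x-z|.\tag{6.3}$$

Let $z_0+F\subset D\subset z_0+dF$ and $z_1=(y_b+z_0)/2$. By Lemma 3(i), $z_1+F/2\subset\mathcal C(b,H/2)$. On this set $q\ge H/2$, so the density of $\nu$ is at least $1/(2|D|)$. Also $|F/2|\ge(2d)^{-d}|D|$. Hence $\nu$ dominates $\alpha$ times the uniform law on $z_1+F/2$, and
$$z=\alpha z_1+(1-\alpha)z_2\quad\text{for some }z_2\in D.$$
The convexity of $D$ and the concavity of $q$ give
$$z+\tfrac\alpha2F\subset D,\qquad q(z)\ge\alpha H/2.$$
Together with (6.3), this yields $H\le At$ and $|x-z|\le t$.

Therefore $M_x(t)\supset\frac\alpha2F\cap B(0,t^{1/s})$. The latter set contains an ellipsoid with semi-axes $\min\{\alpha\ell_j/2,t^{1/s}\}$, which proves the lemma. ∎

### 6.5 Proof of Lemma 5

*Step 1: a cap is stable under small tilts.* Fix $x$, take $b,H$ as in the hypothesis, and let $F$ be the ellipsoid of $D=\mathcal C(b,H)$. With $F^\circ$ the polar ellipsoid, put
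$$N=\frac H{4d}F^\circ.$$
Since $|F||F^\circ|=|B(0,1)|^2$ and $|F|\le|D|$,
$$|N|\ge cH^d/|D|.\tag{6.4}$$
By Lemma 3(iii), $b+N\subset B(0,R)$ for a constant $R$ depending only on $d$ and $\rho$.

Let $\xi\in N$. As $D-D\subset2dF$, we have $|\langle\xi,y-y_b\rangle|\le H/2$ for $y\in D$. If $y\in K$ and $\Delta_b(y)>H$, then $y_b+H(y-y_b)/\Delta_b(y)\in D$. Consequently,
$$|\langle\xi,y-y_b\rangle|\le\tfrac12\max\{H,\Delta_b(y)\}\qquad(y\in K).$$
It follows that
$$0\le\Delta_{b+\xi}(y_b)=\max_{y\in K}\{\langle\xi,y-y_b\rangle-\Delta_b(y)\}\le H/2.$$
We also have the identity
$$\Delta_{b+\xi}(y)=\Delta_{b+\xi}(y_b)+\Delta_b(y)-\langle\xi,y-y_b\rangle.$$
Thus $\Delta_{b+\xi}\le2H$ on $D$, and $\Delta_{b+\xi}\ge\Delta_b/2$ on $K\setminus D$.

Let $m\in2^{\mathbb Z}$ satisfy $2H\le m<4H$. Then $D\subset\mathcal C(b+\xi,m)\subset\mathcal C(b,8H)$. By Lemma 3(i),
$$x\in\mathcal C(b+\xi,m),\qquad|D|\le|\mathcal C(b+\xi,m)|\le8^d|D|.\tag{6.5}$$

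*Step 2: integration over the tilts.* Put $\Lambda'=4^\gamma64^d\Lambda$ and
$$\Phi(b',m)=m^\gamma|\mathcal C(b',m)|^2.$$
By (6.5), $\Phi(b',m)\le\Lambda'$ for all $b'\in b+N$. From (6.4) and (6.5) we obtain
$$
\begin{aligned}
\tau(x)^{\gamma+d}&\le CH^\gamma|D||N|\\
&\le C\sum_{m\in2^{\mathbb Z}}\int_{B(0,R)}\mathbb 1_{\{\Phi(b',m)\le\Lambda'\}}\,\mathbb 1_{\{x\in\mathcal C(b',m)\}}\,m^\gamma|\mathcal C(b',m)|\,db'.
\end{aligned}
$$
The last expression no longer involves the choice of $b$ and $H$, and its integrand is jointly measurable in $(x,b')$. Integrating over $x$ gives
$$\int_K\tau^{\gamma+d}\,dx\le C\int_{B(0,R)}\sum_{m\in2^{\mathbb Z}}\Phi(b',m)\,\mathbb 1_{\{\Phi(b',m)\le\Lambda'\}}\,db'.$$
Caps increase with their depth, so $\Phi(b',2m)\ge2^\gamma\Phi(b',m)$. For each $b'$ the sum is therefore at most $\Lambda'/(1-2^{-\gamma})$. ∎

### 6.6 Proof of Lemma 6

*Step 1: the prior.* If $s<2$, let $I$ be the finite set of pairs $(j,k)$ with $0\le j\le J$ and $2^{-j}(k+[0,1]^d)\cap K\ne\emptyset$. If $s=2$, let $I=\emptyset$. For $\xi\in\{0,1\}^I$, put $F_\xi=\sum_I\xi_{jk}\varphi_{jk}$.

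At each level $j$ the supports have bounded overlap. The part of $F_\xi$ of level $j$ thus has gradient at most $C2^{-j(s-1)}$ and Hessian at most $C2^{j(2-s)}$. For $1<s<2$, it follows that $|\nabla F_\xi|\le C$, and that the Taylor remainder for an increment $u$ with $|u|\le1$ is at most
$$C\sum_{j\ge0}\min\{2^{j(2-s)}|u|^2,\ 2^{-j(s-1)}|u|\}\le C|u|^s.$$
We can therefore fix $\delta>0$, independent of $J$, such that $\delta^2C_0\le\sigma^2$ and
$$r_{\theta,\xi}=\delta(P_\theta+F_\xi)\in\mathcal H\quad\text{for all }|\theta|\le2C_0,\ \xi\in\{0,1\}^I.$$
Let $\pi$ be the law of $r_{\theta,\xi}$ when $(\theta,\xi)$ is uniform on this set.

*Step 2: a one-sided comparison.* Fix $x\in E$, a function $r$, and $g=\delta g_x$. The Kullback–Leibler divergence between the laws of the sample under $r+g_+$ and under $r$ is
$$\frac n{2\sigma^2}\int g_+^2\,d\mu\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $\frac12$.

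Generate the samples under $r+g$ and $r+g_+$ from the same design and the same noise. Every response is at least as large in the second sample, and hence so is $T_n(x)$. With $\zeta=r(x)+g(x)/2$,
$$\mathbb P_r(T_n(x)\ge\zeta)+\mathbb P_{r+g}(T_n(x)<\zeta)\ge\mathbb P_r(T_n(x)\ge\zeta)+\mathbb P_{r+g_+}(T_n(x)<\zeta)\ge\tfrac12.$$
Writing $\Psi(r)=\mathbb E_r|T_n(x)-r(x)|^p$, we get
$$\Psi(r)+\Psi(r+\delta g_x)\ge\tfrac12\big(\delta t(x)/4\big)^p.\tag{6.6}$$

*Step 3: averaging.* Let $\Theta$ be the set of $(\theta,\xi)$ with $|\theta|\le C_0$ and, if $s<2$, with $\xi_{jk}=0$ for the pair $(j,k)$ assigned to $x$. It has probability at least $2^{-d-3}$.

On $\Theta$, adding $\delta g_x$ to $r_{\theta,\xi}$ translates $\theta$ by $\theta(x)$ and, if $s<2$, changes $\xi_{jk}$ to one. This map is injective, stays in the parameter set and preserves the uniform measure. Integrating (6.6) over $\Theta$ gives
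$$2\int\Psi\,d\pi\ge2^{-d-4}\big(\delta t(x)/4\big)^p.\qquad∎$$

### 6.7 Proof of Proposition 1

If $S_n>0$, induction gives $W_i=iw_i/S_n$. If $S_n=0$, then $r_n(x)=Y_n$. In both cases the weights have the stated properties.

*Bias and variance.* From (1.1), $\sum_{i\le n}iw_iU_i=-2nv_n$. By (6.1), this vector has norm at most $2n$, and $\sum_{i\le n}i^2w_i^2\le2n^2$. Applying (6.1) at each time $i$ also gives $\Pi_i:=\sum_{l\le i}l^2w_l|U_l|^s\le i^2$. Summation by parts then yields
$$\sum_{i\le n}iw_i|U_i|^s=\frac{\Pi_n}n+\sum_{i<n}\frac{\Pi_i}{i(i+1)}\le2n.$$
Hence, if $S_n\ge n$,
$$\Big|\sum W_iU_i\Big|\le2\kappa_n,\qquad\sum W_i|U_i|^s\le2\kappa_n,\qquad\sum W_i^2\le2\kappa_n^2.$$
If $S_n<n$, then $\kappa_n=1$ and these bounds are trivial. A Taylor expansion at $x$ gives the bias bound.

*Moments of $\kappa_n$.* Let $\mathcal I=\{i:n/2<i\le n\}$, which has at least $n/2$ elements, and let $\bar a$ be the mean of $\tilde a_i$ over $\mathcal I$. By (6.2) and Jensen's inequality,
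$$\frac3{\kappa_n}\ge\frac{S_n}n+2\ge\frac1{2\bar a},$$
so $\kappa_n\le6\bar a$.

Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$ and
$$q_i=\mathbb E(w_i^2\mid\mathcal F_{i-1})=\int\big(\tilde a_i+\langle\tilde v_i,y-x\rangle-|y-x|^s\big)_+^2\,d\mu(y).$$
Put $\lambda_i=(1+nq_i)^{1/2}\ge1$. Then
$$\frac{\tilde a_i}{\lambda_i}+\Big\langle\frac{\tilde v_i}{\lambda_i},u\Big\rangle-|u|^s\le\frac{\tilde a_i+\langle\tilde v_i,u\rangle-|u|^s}{\lambda_i}.$$
Since $|\tilde v_i|\le1$ by (6.1), Lemma 2 applies to $(\tilde a_i/\lambda_i,\tilde v_i/\lambda_i)$ and gives $\tilde a_i\le C\eta_n(x)\lambda_i$. Averaging over $\mathcal I$, we get
$$\kappa_n\le C\eta_n(x)(1+2\Sigma)^{1/2},\qquad\Sigma=\sum_{i\in\mathcal I}q_i.$$

By (6.1), $\sum_{i\in\mathcal I}w_i^2\le8$. Thus for each $l\in\mathcal I$,
$$\mathbb E\Big(\sum_{i=l}^nq_i\,\Big|\,\mathcal F_{l-1}\Big)\le8.$$
Each $q_i$ is $\mathcal F_{i-1}$-measurable. Conditioning successively, starting from the last index, gives for every integer $k\ge1$
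$$\mathbb E\Sigma^k\le k!\sum_{\substack{i_1\le\dots\le i_k\\ i_1,\dots,i_k\in\mathcal I}}\mathbb E(q_{i_1}\cdots q_{i_k})\le k!\,8^k.$$
This proves the bound on $\mathbb E\kappa_n^p$. ∎

### 6.8 Proof of Theorem 1

(i) Given the design, the errors $\varepsilon_i$ are independent and centred. The Marcinkiewicz–Zygmund and Minkowski inequalities, or Jensen's inequality if $p<2$, give
$$\mathbb E\Big(\Big|\sum W_i\varepsilon_i\Big|^p\,\Big|\,X_1,\dots,X_n\Big)\le C\sigma^p\Big(\sum W_i^2\Big)^{p/2}.$$
The claim follows from Proposition 1.

(ii) For $x\in K$, let $t=t(x)$ be the largest number of the form $2^{-js}$ not exceeding $\eta_n(x)/2$. Then $t\ge\eta_n(x)/8$ and $nt^2V_x(t)\le1$. By (2.1), only finitely many $j$ occur.

Put $h=2^{-j}=t^{1/s}$. Take $b,H$ from Lemma 4, let $F$ be the ellipsoid of $D=\mathcal C(b,H)$, and choose $k$ with $x\in2^{-j}(k+[0,1]^d)$. Define
$$g_x=\varphi_{jk}-\frac t{2H}\Delta_b\quad(s<2),\qquad\qquad g_x=t-\frac t{2H}\Delta_b\quad(s=2).$$
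The polynomial part has the form $P_\theta$ with $|\theta|\le C$. Since $x\in D$, we have $g_x(x)\ge t/2$. Also $g_x\le t$ on $K$.

Suppose that $y\in K$ and $g_x(y)>0$. Then $y\in\mathcal C(b,2H)$, so Lemma 3(i) gives $y=2y'-y_b$ for some $y'\in D$. Hence
$$y-x\in2(D-D)\subset4dF.$$
Moreover $|y-x|\le Ch$. For $s<2$ this follows from the support of $\varphi_{jk}$, and for $s=2$ from Lemma 3(ii).

The set of such $y$ therefore lies in a box with half-sides $C\min\{\ell_i,h\}$, $1\le i\le d$. By Lemma 4,
$$n\int(g_x)_+^2\,d\mu\le Cnt^2V_x(t)\le C.$$
Lemma 6 with $E=K$ proves (ii).

Integrating (i) and (ii) over $x$, and using Fubini's theorem, gives $\mathcal R_{n,p}\asymp\|\eta_n\|_{L_p(K)}$. ∎

### 6.9 Proof of Theorem 2

By Theorem 1, it suffices to estimate $\int_K\eta_n^p$.

#### 6.9.1 The critical inequality

We prove that
$$\int_K\eta_n(x)^{p_*}\,dx\le Cn^{-s'}.\tag{6.7}$$
Fix $x$, and put $t=\tau(x)=\eta_n(x)/2$ and $h=t^{1/s}$. Take $D=\mathcal C(b,H)$ from Lemma 4. Since $nt^2V_x(t)\le1$,
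$$nt^{2+d/s}=nt^2h^d\le C\prod_{j=1}^d\max\{1,h/\ell_j\}.\tag{6.8}$$
By Lemma 3(iii), $ct\le\ell_j\le C\sqrt t$. As $s'\ge2$ and $h^{s'}=t^{s'-1}$,
$$\Big(\frac h{\ell_j}\Big)^{s'}=\frac t{\ell_j^2}\Big(\frac t{\ell_j}\Big)^{s'-2}\le C\frac t{\ell_j^2},\qquad1\le C\frac t{\ell_j^2}.$$
Raise (6.8) to the power $s'$, and note that $(2+d/s)s'=p_*$ and $|D|\asymp\prod_j\ell_j$. We obtain
$$n^{s'}t^{p_*}\le Ct^d/|D|^2.$$
Since $H\asymp t$, this says that $H^{p_*-d}|D|^2\le Cn^{-s'}$. Lemma 5 with $\gamma=p_*-d>0$ proves (6.7).

Now $n^{-s'}=(n^{-s/(2s+d)})^{p_*}$. Part (i) follows from (6.7), Hölder's inequality and the lower bound in (2.1).

For $p>p_*$, (6.7) gives
$$\int_K\eta_n^p\,dx\le Cn^{-s'}\big(\sup_K\eta_n\big)^{p-p_*}.\tag{6.9}$$
The upper bound in (3.1) follows from (2.1) and the identity $s'(d+2)=p_*+d$.

#### 6.9.2 The boundary layer

For $0<t<1$, the set $K\setminus(z_*+(1-t)(K-z_*))$ has volume at least $t|K|$. Each of its points $x$ is within distance $t$ of $\partial K$. A supporting hyperplane at the nearest boundary point gives a unit vector $e$ with $\langle e,y-x\rangle\le t$ on $K$.

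Thus $|\langle e,u\rangle|\le2t$ on $M_x(t)$, and $V_x(t)\le Ct^{1+(d-1)/s}$. For $t=cn^{-s/(3s+d-1)}$ with $c$ small, we get $\eta_n\ge t$ on the whole layer. Hence
$$\int_K\eta_n^p\,dx\ge|K|\,t^{p+1},$$
which is the lower bound in (3.1). Finally, $(p+1)/(3s+d-1)<p/(2s+d)$ holds exactly when $p>p_*$. This completes (ii).

#### 6.9.3 Smooth bodies

Suppose that each $x\in K$ lies in a ball $B(z,\rho_1)\subset K$, with $\rho_1$ fixed. Write $x=z+\ell e$ with $|e|=1$ and $0\le\ell\le\rho_1$. Let $h=t^{1/s}$, so that $h^2\le t\le h$.

Consider $u=\lambda e+u'$ with $u'\perp e$, $|\lambda|\le t/2$ and $|u'|\le h\min\{\frac12,\sqrt{\rho_1}\}$. Then $|u|\le h$ and
$$|x\pm u-z|\le\sqrt{\rho_1^2+|u'|^2}+t/2\le\rho_1+t,$$
so $u\in M_x(t)$. Therefore $V_x(t)\ge ct^{1+(d-1)/s}$, and $\sup_K\eta_n\le Cn^{-s/(3s+d-1)}$.

Insert this in (6.9) and use $s'(3s+d-1)=s(p_*+1)$. The result matches the lower bound in (3.1).

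#### 6.9.4 Polytopes

At a vertex $z$, there are a unit vector $e$ and $c_1>0$ such that $\langle e,y-z\rangle\ge c_1|y-z|$ on $K$. Let $x\in z+t(K-z)$, so that $|x-z|\le t$, and let $u\in M_x(t)$. Choose $y_\pm\in K$ within distance $t$ of $x\pm u$. Then
$$c_1(|y_+-z|+|y_--z|)\le\langle e,y_++y_--2z\rangle\le4t.$$
Hence $|u|\le Ct$ and $V_x(t)\le Ct^d$.

For $t=cn^{-1/(d+2)}$ with $c$ small, we get $\eta_n\ge t$ on a set of volume $t^d|K|$. Thus $\int_K\eta_n^p\ge cn^{-(p+d)/(d+2)}$, which matches the upper bound in (3.1). ∎

### 6.10 Proof of Proposition 2

Let $t$ be the largest number $4^{-j}$ not exceeding $n^{-1/4}$. For $5\le i\le t^{-1/4}/3$, the distance from $1/i$ to the rest of $Z$ is at least $1/(2i^2)\ge\frac92\sqrt t$. Let $E$ be the set of points of $K_0$ within distance $t/2$ of one of the corresponding tips $(1/i,0)$. Each tip contributes a quarter disc, so $|E|\ge ct^{2-1/4}$ for large $n$.

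For $x\in E$ near the tip $(1/i,0)$, put
$$g_x(y)=t+y_2-|y-x|^2.$$
Then $g_x(x)\ge t/2$, and $g_x\le t$ on $K_0$.

If $y\in K_0$ and $g_x(y)>0$, then $|y_2|<t$ and $|y_1-1/i|\le\frac32\sqrt t$. The point of $Z$ nearest to $y_1$ is therefore $1/i$, so $|y_1-1/i|\le|y_2|<t$. These $y$ occupy an area of at most $t^2$, and
$$n\int(g_x)_+^2\,d\mu\le Cnt^4\le C.$$
Lemma 6 and Fubini's theorem give $\mathcal R_{n,6}^6\ge c|E|t^6\ge cn^{-2+1/16}$. ∎
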